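\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{{\noindent\it Proof:}\quad}{\hfill $\square$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}

\begin{document}

\title{Limits of Timely Video Analytics at the Network Edge: Scheduling Bounds and an Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The age of processed information (AoPI) is the age of the newest video frame that an edge server has recognized correctly. Li \textit{et al.} analyzed it for two computation policies with exponential delays, and proposed an online allocation method whose guarantee contains an uncontrolled error term. We strengthen both results, keeping their assumption that recognition outcomes are independent. First, we give an explicit lower bound on the average AoPI of \emph{every} computation policy. It holds when transmission delays have finite variance and computation delays are new better than used in expectation. A non-preemptive policy comes within one mean computation delay of the bound. For exponential computation delays, a preemptive policy attains it, and can be better than the two earlier policies by a factor arbitrarily close to two at the same rates. The analysis also corrects the earlier first-come-first-serve formula. Second, given an oracle for the AoPI, we solve the joint server selection, configuration and allocation problem in polynomial time per slot. The ratio is $3+\epsilon$ for arbitrary servers, and $1+\epsilon$ when server capacities are within a constant factor of each other. If network states are stationary and ergodic and each admits an accuracy surplus at bounded AoPI, these ratios hold for the long-term AoPI and the accuracy requirement is met. With unrestricted capacities and camera-specific configurations, the one-slot problem has no approximation scheme unless P${}={}$NP.
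\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{ camera} that offloads its frames to an edge server is useful only if the user holds a result that is both recent and correct. Li \textit{et al.} \cite{Li} captured the two requirements with the age of processed information (AoPI). For exponential delays, they gave formulas for the average AoPI under first-come-first-serve (FCFS) and under last-come-first-serve with preemption (LCFSP), where a preempted frame is dropped. They then designed an online method, LBCD, which distributes bandwidth and computation among cameras. Two issues remain.

Firstly, both policies are wasteful. FCFS makes new frames wait for old ones, while LCFSP drops frames that would be valuable if the newest frame were misrecognized. Moreover, the delays measured in \cite{Li} are more regular than exponential ones. \textit{How small can the AoPI be under any computation policy, and which policy gets there?}

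Secondly, Theorem 4 of \cite{Li} bounds the AoPI of LBCD in terms of the error of a one-slot heuristic, and that error is not bounded. Section \ref{sec:ana} shows that LBCD can be arbitrarily far from optimal. \textit{Can an efficient online method provably approach the optimal long-term AoPI?}

For the first question, we fix a time $u$ and study the wait for a correct result about a frame generated after $u$. This wait splits into time spent on such frames and time not spent on them, and each part can be bounded for all policies at once. For the second question, we use the fact that the AoPI is inversely proportional to a common scaling of both resources. An allocation that slightly overloads the servers can therefore be shrunk at a small cost in AoPI and at no cost in accuracy.

The contributions are as follows. Here $\lambda$, $\mu$ and $p$ are the transmission rate, computation rate and recognition accuracy.
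\begin{itemize}
\item For independent recognition outcomes, finite-variance transmission delays, and computation delays that are new better than used in expectation (NBUE), no policy has average AoPI below an explicit quantity $A^*$ (Theorem \ref{th:lb}). The NBUE condition cannot be weakened. A non-preemptive policy achieves at most $A^*+1/\mu$ (Theorem \ref{th:np}).
\item For exponential computation delays, resuming preempted frames achieves $A^*$ and minimizes the AoPI in distribution at every time (Theorem \ref{th:pr}). In the fully exponential model of \cite{Li}, the minimum over all policies is
\begin{equation}\label{eq:closed}
A^*=\frac1\lambda+\frac{\lambda+\mu+\sqrt{(\lambda-\mu)^2+4p\lambda\mu}}{2p\lambda\mu}.
\end{equation}
For $p<1$ this is strictly below the AoPI of FCFS and of LCFSP. We also correct the FCFS formula of \cite{Li}, which is exact only for $p=1$.
\item Given an AoPI oracle, we solve the one-slot problem in polynomial time within $3+\epsilon$, and within $1+\epsilon$ when the capacities are within a constant factor (Theorem \ref{th:slot}). With camera-specific configurations, that restriction cannot be dropped unless P${}={}$NP (Theorem \ref{th:hard}). The ratios carry over to the long-term problem for i.i.d.\ states, and for stationary ergodic states with an accuracy surplus (Theorem \ref{th:online}).
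\end{itemize}

Section \ref{sec:rel} reviews earlier work and Section \ref{sec:mod} gives the model. Section \ref{sec:aopi} analyzes a single camera, and Section \ref{sec:alg} develops the online method. Section \ref{sec:eval} evaluates the formulas, and Section \ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}
\textbf{Age analysis}: Kuang \textit{et al.} \cite{Kuang} studied transmission followed by FCFS computation without errors. Inoue \textit{et al.} \cite{Inoue} obtained age distributions for general error-free queues, and Akar and Telek \cite{AT} analyzed threshold offloading between an edge and a cloud server. Chen and Huang \cite{CH} computed the \emph{peak} age of M/M/1 queues with lost packets. They studied the two last-come-first-serve policies that we use, and observed that keeping old packets helps when errors occur. Equation \eqref{eq:z} below is theirs. They did not prove optimality over all policies.

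\textbf{Age-optimal scheduling}: Without errors, Bedewy \textit{et al.} \cite{BSS} proved that serving the newest packet preemptively is optimal for exponential service. They also proved that its non-preemptive version is within one mean service time of optimal for new-better-than-used (NBU) service. Sun and Kompella \cite{SK} allow errors with exponential service, but a failed packet returns to the queue for another attempt. Their NBU result assumes no errors. Recent work optimizes preemption rules for general service times \cite{LIU,Akar}. In our setting a misrecognized frame is lost for good, so the optimal policy must fall back on older frames. For one server, Theorems \ref{th:pr} and \ref{th:np} extend the average-age guarantees of \cite{BSS} to this setting, and weaken NBU to NBUE.

\textbf{Resource allocation}: Our rounding uses the matching technique of Shmoys and Tardos \cite{ST}. It also uses the treatment of large and small jobs on few machine types from Bonifaci and Wiese \cite{BW} and Jansen and Maack \cite{JM}. Those works assign jobs of given sizes, whereas here the sizes are decision variables. The online layer is Neely's drift-plus-penalty method \cite{Neely}, and its analysis under approximate decisions follows his. We know of no earlier approximation ratio for the problem of \cite{Li}.

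Thus the policies and the rounding tools are known. What is new is the lower bound with the optimality statements it yields, and the approximability of the allocation problem.

\section{System Model}\label{sec:mod}
There are $N$ cameras and $S$ servers. In each slot, server $s$ has bandwidth $B_s>0$ and computation capacity $C_s>0$. Camera $n$ has a finite list of configurations $k$, each a choice of resolution and neural network. It is assigned one configuration, one server, bandwidth $b>0$ and computation resource $c>0$. Its accuracy is then $p=p_{n,k}\in(0,1]$, and its rates are
\begin{equation}
\lambda=b/\alpha_{n,k},\qquad \mu=c/\beta_{n,k},
\end{equation}
with given positive constants $\alpha_{n,k},\beta_{n,k}$. Changing $b$ or $c$ only rescales the corresponding delay.

\subsection{Frame Uploading Model}
The first frame is generated at time $0$. Each later frame is generated at the moment its predecessor reaches the server. Transmission delays are i.i.d.\ copies of $T>0$, with $\E[T]=1/\lambda$ and $\E[T^2]<\infty$.

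\subsection{Frame Processing Model}
Each camera has its own container. Computation delays are i.i.d.\ copies of $O>0$, with $\E[O]=1/\mu$. A completed frame is accurate with probability $p$, and a frame yields at most one result. All delays and outcomes are independent. We call $O$ \emph{NBUE} if
\begin{equation}\label{eq:nbue}
\E[(O-\theta)^+]\le \Prb(O>\theta)/\mu\quad\text{for all }\theta\ge0 .
\end{equation}
Constant, uniform, Erlang, exponential and shifted exponential delays are NBUE.

A \emph{policy} divides the container's processing rate among the frames that have arrived. It may idle, preempt, resume, discard and randomize. It may know all arrival times in advance, as well as the outcomes of completed frames. About the computation delay and outcome of an unfinished frame, it knows only that the frame has not yet finished.

Two policies are central. \emph{LCFS-R} always processes the newest unfinished frame, and keeps preempted frames for later. \emph{LCFS-N} never preempts, and starts the newest waiting frame whenever it is free. Neither uses future arrivals or recognition outcomes.

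Let $U(t)$ be the latest generation time of an accurate frame completed by time $t$, with $U(t)=0$ if there is none. The AoPI is $\Delta(t)=t-U(t)$. The average AoPI is $\limsup_{H\to\infty}H^{-1}\E\int_0^H\Delta(t)\,dt$.

\subsection{Problem Formulation}
The \emph{state} of a slot consists of its capacities and the numbers $\alpha_{n,k},\beta_{n,k},p_{n,k}$. It is revealed when the slot begins and is not affected by past decisions. A decision $x$ is \emph{feasible} if no server exceeds either capacity. As in \cite{Li}, each camera is charged the average AoPI under the parameters of the current slot. Let $\bar A(x)$ and $\bar P(x)$ be the AoPI and accuracy averaged over cameras, and let $\bar A_t,\bar P_t$ be their values in slot $t$. For a given $P_{\min}\in[0,1]$, the problem over feasible decisions is
\begin{equation}
\begin{split}
\mathbf{(P1)}\quad\min\ &\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\bar A_t\\
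\text{s.t. }&\liminf_{H\to\infty}\frac1H\sum_{t=1}^H\bar P_t\ge P_{\min}.
\end{split}
\end{equation}

\section{AoPI Analysis}\label{sec:aopi}
This section concerns one camera. Let $Z_j$ be a sum of $j$ independent copies of $T-O$, with $Z_0=0$, and define
\begin{equation}\label{eq:Astar}
A^*=\frac{\lambda\E[T^2]}2+\frac1\lambda+\frac1{p\mu}+\sum_{j\ge1}\frac{(1-p)^j}{j}\,\E[Z_j^+].
\end{equation}

Fix $u\ge0$. A frame is \emph{fresh} if it is generated strictly after $u$, and \emph{old} otherwise. Let $u+R_u$ be the generation time of the first fresh frame. All old frames have arrived by then. Number the fresh frames $1,2,\dots$, with delays $T_j,O_j$ and arrival times $r_j=u+R_u+T_1+\dots+T_j$. Let $K$ be the index of the first accurate one. Let $\tau(u)$ be the first time an accurate fresh frame is completed. Put
\begin{equation}
\begin{split}
I_u&=\max_{1\le j\le K}\Big(r_j-u-\sum_{i<j}O_i\Big),\\
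D_u&=u+I_u+\sum_{i\le K}O_i .
\end{split}
\end{equation}
Then $D_u$ is the time at which frame $K$ would leave an FCFS queue fed only by fresh frames.

\begin{lemma}\label{le:area}
Under every policy,
\begin{equation}\label{eq:area}
\int_0^H\Delta(t)\,dt=\int_0^H\min\{\tau(u)-u,\,H-u\}\,du .
\end{equation}
Moreover, the family $\{I_u\}_{u\ge0}$ is uniformly integrable, and $H^{-1}\int_0^H\E[D_u-u]\,du\to A^*$.
\end{lemma}
\begin{proof}
We have $U(t)\le u$ if and only if $\tau(u)>t$. Hence $\Delta(t)=\int_0^t\mathbf 1\{\tau(u)>t\}\,du$, and Fubini's theorem gives \eqref{eq:area}. This is the usual area argument, with the area sliced by generation time.

Realize $Z_j$ as $\sum_{i\le j}(T_{i+1}-O_i)$. Then $I_u=R_u+T_1+\max_{0\le j<K}Z_j$. The Kac--Spitzer identity \cite{Spitzer} states that a random walk with i.i.d.\ integrable steps satisfies $\E[\max_{0\le j\le m}Z_j]=\sum_{j=1}^m\E[Z_j^+]/j$. Since $K$ is independent of the walk and $\Prb(K>j)=(1-p)^j$, the mean of $\max_{j<K}Z_j$ is the series in \eqref{eq:Astar}. Also $\E[\sum_{i\le K}O_i]=1/(p\mu)$. By the renewal reward theorem, $H^{-1}\int_0^H\E[R_u]\,du\to\lambda\E[T^2]/2$. This proves the limit.

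Finally, let $C_0$ bound the expected number of generation times in any interval of length one. Then $\Prb(R_u>y)\le C_0\sum_{j\ge0}\Prb(T>y+j)$ for all $u$. The right side is integrable in $y$ because $\E[T^2]<\infty$. The law of $I_u-R_u$ does not depend on $u$ and has finite mean, so $\{I_u\}$ is uniformly integrable.
\end{proof}

\subsection{Average AoPI under an Arbitrary Policy}
\begin{theorem}\label{th:lb}
If $O$ is NBUE, then every policy satisfies
\begin{equation}
\liminf_{H\to\infty}\frac1H\,\E\int_0^H\Delta(t)\,dt\ \ge\ A^*.
\end{equation}
\end{theorem}
\begin{proof}
Fix $u$ and $x>0$. Let $\sigma=\min\{\tau(u),u+x\}$ and $\pi=\Prb(\tau(u)>u+x)$. We split $[u,\sigma]$ into the processing given to fresh frames and the remainder.

Consider fresh frame $i$. Condition on all randomness except $O_i$ and the outcome of frame $i$. Run the system as if $O_i=\infty$, and let $\theta_i$ be the processing that frame $i$ receives up to the time $\sigma$ of that run. The real run agrees with this run until frame $i$ completes. Hence, in the real run, frame $i$ receives $\min\{O_i,\theta_i\}$ by time $\sigma$, and it completes by $\sigma$ if and only if $O_i\le\theta_i$. Condition \eqref{eq:nbue} is equivalent to
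\begin{equation}\label{eq:nbue2}
\E[\min\{O,\theta\}]\ge\Prb(O\le\theta)/\mu\quad\text{for all }\theta\ge0.
\end{equation}
The event $\{O_i\le\theta_i\}$ is independent of the outcome of frame $i$. So the expected processing of frame $i$ is at least $1/(p\mu)$ times the probability that it completes by $\sigma$ and is accurate. Summing over $i$, the expected processing of fresh frames is at least $(1-\pi)/(p\mu)$.

Now suppose $\tau(u)\le u+x$, so that $\sigma=\tau(u)\ge r_K$. For $j\le K$, only fresh frames $1,\dots,j-1$ are available before $r_j$. Hence at least $r_j-u-\sum_{i<j}O_i$ of $[u,r_j]$ is not spent on fresh frames. The remainder is thus at least $I_u$. Adding the two parts,
\begin{equation}\label{eq:trunc}
\E[\sigma-u]\ge\E[D_u-u]-\frac{\pi}{p\mu}-\E[I_u;\,\tau(u)>u+x].
\end{equation}

Let $C_1=\sup_u\E[D_u-u]<\infty$. If $\pi\ge C_1/x$, then $\E[\sigma-u]\ge x\pi\ge\E[D_u-u]$. Otherwise, by uniform integrability, the two subtracted terms in \eqref{eq:trunc} total at most some $\delta(x)$. Here $\delta(x)$ does not depend on $u$ and tends to $0$ as $x\to\infty$. In both cases $\E[\sigma-u]\ge\E[D_u-u]-\delta(x)$. Integrating over $u\in[0,H-x]$ and applying Lemma \ref{le:area} shows that the lower limit is at least $A^*-\delta(x)$. Let $x\to\infty$.
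\end{proof}

The hypothesis is exactly the right one.

\begin{corollary}\label{co:nec}
A computation delay $O$ satisfies the conclusion of Theorem \ref{th:lb} for all $T$ and $p$ if and only if it is NBUE.
\end{corollary}
\begin{proof}
Suppose \eqref{eq:nbue2} fails at $\theta$, and let $T\equiv a$. Consider the policy that, when free, waits for the next arrival and processes it for at most $\theta$. It is free at some time in $[u+2a,u+2a+\theta]$, and all later arrivals are fresh. By Wald's identity,
\begin{equation*}
\E[\tau(u)-u]\le2a+\theta+\frac{a+\E[\min\{O,\theta\}]}{p\,\Prb(O\le\theta)} .
\end{equation*}
For small $a$ and $p$ this is below $1/(p\mu)<A^*$. Apply \eqref{eq:area}.
\end{proof}

\subsection{Average AoPI under LCFS-R Policy}
\begin{theorem}\label{th:pr}
If $O$ is exponential, then LCFS-R minimizes $\Prb(\Delta(t)\ge x)$ over all policies, simultaneously for all $t$ and $x$. Its average AoPI equals $A^*$.
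\end{theorem}
\begin{proof}
Fix $u$ and condition on the arrival times. Let $c_j$ be the time of the $j$-th completion of a fresh frame, with $c_0=u$. Let $E_j$ be the processing given to fresh frames between $c_{j-1}$ and $c_j$, and let $\xi_j$ be the outcome at $c_j$.

Every unfinished frame completes at rate $\mu$ per unit of processing, and its outcome is hidden until then. So under any policy the variables $E_j,\xi_j$ are all independent, with $E_j$ exponential of rate $\mu$ and $\xi_j$ accurate with probability $p$. If the policy stops processing fresh frames, extend the sequence by independent variables and set the remaining $c_j$ to $\infty$.

After $j-1$ fresh completions, a fresh frame can be processed only if $j$ of them have arrived. Therefore
\begin{equation}\label{eq:lindley}
c_j\ge\max\{c_{j-1},r_j\}+E_j .
\end{equation}
LCFS-R processes a fresh frame whenever one is present, so it gives equality. Now $\tau(u)$ is the first $c_j$ with an accurate outcome. Thus $\tau(u)$ is stochastically at least $D_u$ under any policy, and has the law of $D_u$ under LCFS-R. The first claim follows from $\Prb(\Delta(t)\ge x)=\Prb(\tau(t-x)>t)$ for $0\le x\le t$. Lemma \ref{le:area} bounds the average AoPI above by $A^*$, and Theorem \ref{th:lb} bounds it below.
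\end{proof}

No stability condition is needed. The next result shows that a short buffer is enough.

\begin{corollary}\label{co:exp}
If $T$ and $O$ are exponential, then $A^*$ is given by \eqref{eq:closed}. If LCFS-R keeps at most $m\ge1$ unfinished frames, dropping the oldest, its average AoPI is at most $A^*+(1-p)^m/(p\lambda)$.
\end{corollary}
\begin{proof}
Consider the M/M/1 queue fed by fresh frames from time $u+R_u$. Then $I_u-R_u$ is its total idle time before the first busy period that contains an accurate frame. Let $z\ge p$ be the probability that a busy period contains one. Conditioning on the first event of the busy period gives $(\lambda+\mu)(1-z)=\mu(1-p)+\lambda(1-z)^2$, that is,
\begin{equation}\label{eq:z}
\lambda z^2+(\mu-\lambda)z-p\mu=0 .
\end{equation}
There are $1/z$ idle periods on average, each of mean $1/\lambda$. So $A^*=1/\lambda+1/(\lambda z)+1/(p\mu)$, and the positive root of \eqref{eq:z} yields \eqref{eq:closed}.

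Drive the finite and infinite buffers with the same arrivals and the same $(E_j,\xi_j)$. Their numbers of fresh frames agree until a fresh frame is first dropped. At that moment both hold at least $m$ fresh frames, so their next $m$ completions coincide. Hence $c_1,\dots,c_m$ agree. For $j>m$, the increment $c_j-c_{j-1}$ is at least $E_j$ with the infinite buffer. With the finite buffer it is at most $E_j$ plus the wait for the next arrival, which has mean $1/\lambda$. The outcomes are independent of these times, and $\E[(K-m)^+]=(1-p)^m/p$. Apply \eqref{eq:area}.
\end{proof}

\subsection{Average AoPI under LCFS-N Policy}
\begin{theorem}\label{th:np}
If $O$ is NBUE, the average AoPI of LCFS-N is at most $A^*+1/\mu\le(1+p)A^*$.
\end{theorem}
\begin{proof}
Fix $u$. The policy uses nothing about a frame's delay or outcome before starting it. So, without changing the law of the system, we may give the $j$-th fresh delay and outcome to the $j$-th fresh frame \emph{started}.

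Let the \emph{old schedule} be the schedule of LCFS-N when only the old frames arrive. Let $\varphi(t)$ be the first time at or after $t$ that is not interior to a computation of the old schedule. All old frames arrive before $r_1$. After that, they are started in a fixed order, whenever the server is free and no fresh frame waits. Consequently, deleting the computation intervals of fresh frames from the real schedule leaves exactly the old schedule.

Let $y_j$ be the position, after this deletion, of the start of the $j$-th fresh computation, with $y_0=0$. Its real time is $y_j+\sum_{i<j}O_i$. It begins as soon as the previous one has ended, $j$ fresh frames have arrived, and no old frame is in progress. Thus
\begin{equation*}
y_j=\varphi\Big(\max\Big\{y_{j-1},\,r_j-\sum_{i<j}O_i\Big\}\Big).
\end{equation*}
Since $\varphi$ is nondecreasing and $\varphi\circ\varphi=\varphi$, we get $y_K=\varphi(u+I_u)$. Hence
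\begin{equation}\label{eq:block}
\tau(u)=D_u+\big[\varphi(u+I_u)-(u+I_u)\big].
\end{equation}
So all the blocking by old frames adds up to a single residual computation.

Condition on the arrival times. Then $I_u$ depends only on fresh frames and $\varphi$ only on old frames, so they are independent. Fix $t$. Let old frame $i$ have delay $O_i'$ and start at time $v_i$ in the old schedule. The time $v_i$ is independent of $O_i'$, so \eqref{eq:nbue} gives
\begin{equation*}
\begin{split}
\E[\varphi(t)-t]&=\sum_i\E\big[(v_i+O_i'-t)^+;\,v_i<t\big]\\
&\le\frac1\mu\sum_i\Prb(v_i<t<v_i+O_i')\le\frac1\mu .
\end{split}
\end{equation*}
By \eqref{eq:block}, $\E[\tau(u)-u]\le\E[D_u-u]+1/\mu$. Apply Lemma \ref{le:area}, and note that $A^*\ge1/(p\mu)$.
\end{proof}

\subsection{Comparison with FCFS and LCFSP}
Let $T$ and $O$ be exponential, and put $\rho=\lambda/\mu$. Theorem 2 of \cite{Li} gives the average AoPI of LCFSP as $A_{\rm L}=1/\lambda+(\lambda+\mu)/(p\lambda\mu)$. The square root in \eqref{eq:closed} is at most $\lambda+\mu$, strictly so if $p<1$. Hence
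\begin{equation}
A^*<A_{\rm L}<2A^*\qquad(0<p<1).
\end{equation}
The factor two is sharp. At $\lambda=\mu$, FCFS is unstable, and $A_{\rm L}/A^*=(p+2)/(p+\sqrt p+1)$ tends to $2$ as $p\to0$.

\begin{corollary}\label{co:fcfs}
For exponential $T,O$ and $\rho<1$, the steady-state average AoPI of FCFS is
\begin{equation}\label{eq:fcfs}
A_{\rm F}=\frac{1+p}{p\lambda}+\frac1\mu\Big(1+\frac{\rho^2}{1-\rho}+\frac{2\rho(1-\rho)}{d(p)}\Big),
\end{equation}
where $d(p)=\sqrt{(1-\rho)^2+4p\rho}+1-\rho+2p\rho$. Moreover, $A_{\rm F}>A^*$.
\end{corollary}
\begin{proof}
In steady state, \eqref{eq:area} gives $A_{\rm F}=\E[\tau(u)-u]$. This equals $(1+p)/(p\lambda)+1/\mu$ plus the mean waiting time of fresh frame $K$.

Let $W_j$ be the waiting time of the $j$-th arrival to an initially empty M/M/1 queue. The definition of $D_u$ gives $A^*=(1+p)/(p\lambda)+1/\mu+\E[W_K]$. Comparing with \eqref{eq:closed} and rationalizing, $\E[W_K]=2\rho(1-p)/(\mu d(p))$. Since $W_1=0$ and $K$ is geometric, $\E[W_K]=(1-p)\E[W_{K+1}]$. Hence $\E[W_{K+1}]=2\rho/(\mu d(p))$, where the case $p=1$ follows by continuity.

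The number $X$ of frames at the server at time $u$ satisfies $\Prb(X\ge j)=\rho^j$. Let $G$ be the number of potential completions before the next arrival. It is independent of $X$, with $\Prb(G=g)=\rho(1+\rho)^{-g-1}$, so $\E[\rho^G]=\rho$. That arrival is the last old frame. For $j\ge1$, it finds at least $j$ frames with probability $\rho^j\E[\rho^G]=\rho^{j+1}$. This law is a mixture of the stationary law, with weight $\rho$, and the empty queue, with weight $1-\rho$. So fresh frame $K$ has mean waiting time
\begin{equation*}
\rho\cdot\frac{\rho}{\mu(1-\rho)}+(1-\rho)\,\E[W_{K+1}],
\end{equation*}
which proves \eqref{eq:fcfs}. Finally, $d(p)\ge2(1-\rho)$ gives $\rho/(\mu(1-\rho))\ge\E[W_{K+1}]>\E[W_K]$, so $A_{\rm F}>A^*$.
\end{proof}

The formula in Theorem 1 of \cite{Li} is \eqref{eq:fcfs} with $d(p)$ replaced by $d(1)=2(1+\rho)$. It is therefore too small for every $p<1$. Its derivation treats an inter-departure time as independent of earlier transmission delays, which is not the case. By our results, the choice between FCFS and LCFSP in Theorem 3 of \cite{Li} is unnecessary, since LCFS-R is at least as good as both.

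\section{Online Algorithm Design}\label{sec:alg}
Let $f_{n,k}(b,c)>0$ be the AoPI charged to camera $n$ under configuration $k$. We use only that $f_{n,k}$ is nonincreasing in each argument, and that
\begin{equation}\label{eq:hom}
f_{n,k}(b/\Gamma,c/\Gamma)=\Gamma f_{n,k}(b,c)\quad\text{for all }\Gamma>0.
\end{equation}
Both properties hold for $A^*$ and for $A^*+1/\mu$, because
\begin{equation*}
A^*=\frac{\lambda\E[T^2]}2+\E\Big[\max_{j\le K}\Big(\sum_{i\le j}T_i+\sum_{i=j}^KO_i\Big)\Big].
\end{equation*}
They also hold for the original problem of \cite{Li}. There, treat the choice of FCFS or LCFSP as part of the configuration, and replace $A_{\rm F}$ by its infimum over smaller allocations.

We assume that an oracle evaluates $f_{n,k}$. In the exponential model the oracle is \eqref{eq:closed}. Rational upper estimates within a factor $1+\epsilon$ suffice, at the cost of that factor in the ratios below.

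\subsection{Lyapunov Framework}
As in \cite{Li}, the accuracy deficit is tracked by a virtual queue
\begin{equation}\label{eq:q}
q(t+1)=\max\{q(t)+P_{\min}-\bar P_t,0\},\quad q(1)=0 .
\end{equation}
Given weights $V_t>0$, the \emph{price} of accuracy in slot $t$ is $w_t=q(t)/V_t$. The one-slot problem (P2) at price $w$ is to minimize $\bar A(x)-w\bar P(x)$ over feasible $x$. We call a feasible $x$ \emph{$\gamma$-approximate} at price $w$ if
\begin{equation}\label{eq:approx}
\bar A(x)-w\bar P(x)\le\gamma\bar A(x')-w\bar P(x')
\end{equation}
for all feasible $x'$. The factor $\gamma$ multiplies only the AoPI. This is what keeps the accuracy constraint intact.

Our method, Lyapunov-based relaxation and rounding (LRR), computes a $\gamma$-approximate decision at price $w_t$ in every slot and then updates \eqref{eq:q}.

\subsection{Server Selection, Configuration and Resource Allocation}
\begin{theorem}\label{th:slot}
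Let $w\ge0$ and $0<\epsilon\le1$. A $\gamma$-approximate decision can be computed deterministically in the following cases.
\begin{itemize}
\item[(a)] For arbitrary servers, with $\gamma=3+\epsilon$, in time polynomial in the input size and $1/\epsilon$.
\item[(b)] If $B_s\le\kappa B_{s'}$ and $C_s\le\kappa C_{s'}$ for all $s,s'$, with $\gamma=1+\epsilon$, in time $C(\epsilon,\kappa)$ times a fixed polynomial in the input size.
\end{itemize}
\end{theorem}

The \emph{share} of a camera is the vector $(b/B_s,c/C_s)$. Fix positive integers $L$ and $J$. A \emph{small option} is a share $\sigma e$, with direction $e$ and size $\sigma$ taken from
\begin{equation*}
\begin{split}
e&\in\{(1,i/L),\ (i/L,1):1\le i\le L\},\\
\sigma&\in\{j/(L^2JN):1\le j\le JN\}.
\end{split}
\end{equation*}
There are $2L-1$ directions, and all sizes are at most $1/L^2$. A \emph{seat} is a share with both coordinates in $\{i/(2L^3):1\le i\le2L^3\}$. A \emph{pattern} is a multiset of at most $2L^2$ seats. The two cases use the following parameters.

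In case (a), let $L=1$ and $J=\lceil1/\epsilon\rceil$. Each server is its own \emph{type}, and only the empty pattern is allowed. Put $\Lambda=2+1/J$ and $\Gamma=\Lambda+1$.

In case (b), let $L=J=\lceil11/\epsilon\rceil$. Round each $B_s$ up to $\min_{s'}B_{s'}$ times a power of $1+1/L$, and do the same for $C_s$. Servers with equal rounded capacities form a type, and shares refer to the rounded capacities. All patterns are allowed. Put $\Lambda=1+3/L$ and $\Gamma=(1+1/L)\big(\Lambda+(2L-1)/L^2\big)$.

A \emph{group} $g$ is a type together with a pattern, and has capacities $B_g,C_g$. Its options $o=(o_1,o_2)$ are the small options and the seats of its pattern, where equal seats are kept distinct. Let the integer $y_g\ge0$ count the servers in group $g$. Let $z_{nkgo}\ge0$ be the fraction of camera $n$ that uses configuration $k$ and option $o$ in group $g$. The relaxation is
\begin{align}
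\mathbf{(P3)}\ \min\ &\sum_{n,k,g,o}z_{nkgo}\big[\Gamma f_{n,k}(o_1B_g,o_2C_g)-wp_{n,k}\big]\nonumber\\
\text{s.t. }&\sum_{k,g,o}z_{nkgo}=1\quad\forall n,\nonumber\\
&\sum_{n,k}z_{nkgo}\le y_g\quad\forall g,\ \forall\text{ seats }o\text{ of }g,\nonumber\\
&\sum_{n,k,\,o\text{ small}}\!\!z_{nkgo}\,o+y_g\!\!\sum_{o\text{ seat of }g}\!\!o\le y_g(\Lambda,\Lambda)\quad\forall g,\label{eq:cap}
\end{align}
where, for each type, the $y_g$ of that type sum to its number of servers.

\begin{lemma}\label{le:relax}
For every feasible $x'$, the optimum of (P3) is at most $N[\Gamma\bar A(x')-w\bar P(x')]$.
\end{lemma}
\begin{proof}
Consider one server under $x'$. Its shares sum to at most $(1,1)$. We enlarge each share to an option, which cannot increase any $f_{n,k}$.

Call a camera \emph{large} if a coordinate of its share exceeds $1/L^2$. In case (a) there are none. In case (b) there are fewer than $2L^2$. Round their coordinates up to multiples of $1/(2L^3)$. This adds at most $1/L$ to each total and determines the server's pattern.

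For any other camera, let $\sigma$ be the larger coordinate of its share. Round the smaller coordinate up to a multiple of $\sigma/L$, so that the share becomes $\sigma e$ for a direction $e$. One coordinate grows by at most $1/L$ times the other coordinate. Hence each total grows by at most $1/L$. Then round $\sigma$ up to an allowed size, which adds at most $1/J$ to each total.

The totals are now at most $\Lambda$ in both cases. Summing over the servers of each group gives a solution of (P3) with the stated bound.
\end{proof}

\begin{lemma}\label{le:round}
From a solution of (P3) with value $v$, one can compute a feasible $x$ with $N[\bar A(x)-w\bar P(x)]\le v$, in time polynomial in the input size and the size of (P3).
\end{lemma}
\begin{proof}
Assign $y_g$ servers to each group $g$, and divide the variables $z_{nkgo}$ equally among them. A group with $y_g=0$ carries no mass. Each seat of each server now carries mass at most one. On each server, the seats and the fractional small options together use at most $(\Lambda,\Lambda)$, by \eqref{eq:cap}.

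Following \cite{ST}, fix a server and a direction. List the fractional small options in that direction by nonincreasing size. Cut the list into consecutive \emph{blocks} of mass one, splitting entries where needed. The last block may be lighter. Regard each seat as a block too.

We now have a fractional matching between cameras and blocks that covers every camera. Each edge carries a configuration, an option and a cost from (P3). The bipartite matching polytope is integral, so a minimum-cost matching that covers all cameras has cost at most $v$.

For a fixed server and direction, the size matched in block $j+1$ is at most the mass-weighted size of block $j$. The size matched in the first block is at most $1/L^2$. So the total matched size exceeds the fractional total by at most $1/L^2$. Over all directions, each server uses at most $\Lambda+(2L-1)/L^2$ times each capacity. In case (b) these are rounded capacities, which exceed the true ones by a factor of at most $1+1/L$.

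In both cases, the use of each resource is thus at most $\Gamma$ times the true capacity. Divide all allocations by $\Gamma$. The decision becomes feasible, and accuracies are unchanged. By \eqref{eq:hom}, $N[\bar A(x)-w\bar P(x)]$ equals the cost of the matching.
\end{proof}

\smallskip
\noindent\textit{Proof of Theorem \ref{th:slot}:}\quad
By Lemmas \ref{le:relax} and \ref{le:round}, solving and rounding (P3) gives a $\Gamma$-approximate decision. In case (a), $\Gamma\le3+\epsilon$ and every $y_g$ equals one, so (P3) is a linear program of polynomial size.

In case (b), $\Gamma\le(1+1/L)(1+5/L)\le1+\epsilon$. There are at most $(2+\log_{1+1/L}\kappa)^2$ types and $(4L^6+1)^{2L^2}$ patterns. So the number of integer variables is bounded in terms of $\epsilon$ and $\kappa$. A mixed-integer linear program with $m$ integer variables can be solved in time bounded by a function of $m$ times a fixed polynomial in its size \cite{Lenstra,Kannan}. This gives the stated running time.\hfill$\square$

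\subsection{Hardness of the One-Slot Problem}
Theorem \ref{th:slot}(b) cannot be made fully polynomial, and cannot be extended to all capacities. The second reduction below uses camera-specific configuration lists, which are more general than the resolution and model lists of \cite{Li}.

\begin{theorem}\label{th:hard}
Suppose P${}\ne{}$NP. Consider (P2) with exponential delays, all accuracies equal to one, and $w=0$.
\begin{itemize}
\item[(a)] Even for identical servers, no algorithm achieves ratio $1+\epsilon$ in time polynomial in the input size and $1/\epsilon$.
\item[(b)] For unrestricted capacities and configuration lists, there is $\delta>0$ such that no polynomial-time algorithm achieves ratio $1+\delta$.
\end{itemize}
\end{theorem}
\begin{proof}
Here $f=2\alpha/b+\beta/c$. Give each camera a positive integer weight $h_n$. Say that configuration $k$ of camera $n$ is \emph{tuned} to server $s$ if $\alpha_{n,k}=h_n^2B_s/4$ and $\beta_{n,k}=h_n^2C_s/2$. With share $(o_1,o_2)$ on that server, its AoPI is $h_n^2/(2o_1)+h_n^2/(2o_2)$. By the Cauchy--Schwarz inequality, the least total AoPI of a set of tuned cameras on one server is $(\sum h_n)^2$.

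For (a), take identical servers and one tuned configuration per camera. The least total AoPI is an integer. It equals $(\sum_nh_n)^2/S$ if and only if the weights can be split into $S$ equal parts. This is strongly NP-hard, by 3-Partition \cite{GJ}. With polynomially bounded weights, an inverse-polynomial $\epsilon$ would decide it.

For (b), we use a result of Azar \textit{et al.} \cite{Azar}. If each job has a weight $h_n$ and a set of allowed machines, then minimizing the $\ell_2$ norm of the machine loads is APX-hard. Given such an instance, put $M=5(\sum_nh_n)^2$, $B_s=M^s$ and $C_s=M^{-s}$. Give camera $n$ one configuration tuned to each of its allowed servers. On any other server, that configuration has AoPI at least $M/2$, which is more than twice the optimal total. So a decision within a factor two of optimal uses only tuned configurations. Its total AoPI is at least the sum of squared loads of its assignment, and the two optima coincide.
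\end{proof}

\subsection{Analysis of LRR}\label{sec:ana}
Suppose the states are stationary. A \emph{rule} chooses a feasible decision at random as a function of the current state. Let $A_{\rm opt}$ be the infimum of $\E[\bar A]$ over rules with $\E[\bar P]\ge P_{\min}$.

This benchmark also bounds controllers that know the future. Indeed, pick one of the first $H$ slots uniformly, and take the conditional law of the controller's decision given that slot's state. This is a rule with the same expected average AoPI and accuracy.

\begin{theorem}\label{th:online}
Let LRR use $\gamma$-approximate decisions.
\begin{itemize}
\item[(a)] If the states are i.i.d., $A_{\rm opt}<\infty$ and $V_t=V$, then for every $H$,
\begin{align}
\frac1H\sum_{t=1}^H\E[\bar A_t]&\le\gamma A_{\rm opt}+\frac1{2V},\label{eq:on1}\\
\frac1H\sum_{t=1}^H\E[\bar P_t]&\ge P_{\min}-\sqrt{\frac{1+2\gamma VA_{\rm opt}}H}.\label{eq:on2}
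\end{align}
\item[(b)] Let the states be stationary and ergodic, and let $V_t=\lceil\sqrt t\,\rceil$. Suppose there are constants $\eta>0$ and $A_0$ such that every state admits a feasible decision with $\bar P\ge P_{\min}+\eta$ and $\bar A\le A_0$. Then, almost surely,
\begin{align}
\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\bar A_t&\le\gamma A_{\rm opt},\label{eq:on3}\\
\frac1H\sum_{t=1}^H\bar P_t&\ge P_{\min}-\frac{1+\gamma A_0V_H/\eta}H\quad\forall H.\label{eq:on4}
\end{align}
\end{itemize}
\end{theorem}
\begin{proof}
Fix a rule with $\E[\bar P]\ge P_{\min}$ and $\E[\bar A]<\infty$, and apply it with independent randomization in each slot. Let $A'_t$ be its AoPI, and let $X_t$ be $P_{\min}$ minus its accuracy, so $\E[X_t]\le0$. Squaring \eqref{eq:q} and using \eqref{eq:approx},
\begin{equation}\label{eq:drift}
\frac{q(t+1)^2-q(t)^2}{2V_t}+\bar A_t\le\frac1{2V_t}+\gamma A'_t+w_tX_t .
\end{equation}
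Also, \eqref{eq:q} implies
\begin{equation}\label{eq:deficit}
\sum_{t=1}^H(P_{\min}-\bar P_t)\le q(H+1).
\end{equation}

In case (a), $w_t$ is independent of $X_t$, so $\E[w_tX_t]\le0$. Sum \eqref{eq:drift}, take expectations, and take the infimum over rules:
\begin{equation*}
\frac{\E[q(H+1)^2]}{2V}+\sum_{t=1}^H\E[\bar A_t]\le\frac H{2V}+\gamma HA_{\rm opt}.
\end{equation*}
Dropping the first term gives \eqref{eq:on1}. Dropping the second and using \eqref{eq:deficit} with Jensen's inequality gives \eqref{eq:on2}.

In case (b), compare with the decision in the hypothesis. By \eqref{eq:approx}, $w_t(\bar P_t-P_{\min}-\eta)\ge-\gamma A_0$. So the queue does not grow in a slot with $w_t\ge\gamma A_0/\eta$, and in any other slot it grows by at most one. By induction, $q(t+1)\le1+\gamma A_0V_t/\eta$. With \eqref{eq:deficit}, this proves \eqref{eq:on4}.

It also shows that $w_t\le W:=1+\gamma A_0/\eta$, and hence $|w_{t+1}-w_t|\le(1+W)/V_t\to0$. For fixed $m$, let $X_t^{(m)}=(X_t+\dots+X_{t+m-1})/m$. Since $|X_t|\le1$, we get $\sum_{t\le H}w_tX_t=\sum_{t\le H}w_tX_t^{(m)}+o(H)$. The states together with the rule's i.i.d.\ randomization form an ergodic sequence. So, almost surely,
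\begin{equation*}
\limsup_{H\to\infty}\frac1H\sum_{t=1}^Hw_tX_t\le W\,\E\big[(X_1^{(m)})^+\big].
\end{equation*}
As $m\to\infty$, the right side tends to $W(\E[X_1])^+=0$.

Now average \eqref{eq:drift} over $t\le H$. The queue terms have a nonnegative sum, by summation by parts, because $V_t$ is nondecreasing and $q(1)=0$. The average of $1/V_t$ tends to $0$, and that of $A'_t$ tends to $\E[A'_1]$. Taking a sequence of rules that approaches $A_{\rm opt}$ proves \eqref{eq:on3}.
\end{proof}

We can now combine the two halves of the paper. Assume the hypotheses of Theorem \ref{th:online}(b), exponential computation delays, and capacities within a constant factor. Take $f=A^*$ and run LCFS-R in every container. Then LRR meets the accuracy requirement, and its long-term AoPI is within $1+\epsilon$ of $A_{\rm opt}$. By Theorem \ref{th:lb}, this holds even if the benchmark may use any computation policy. For NBUE computation delays, take $f=A^*+1/\mu$ and run LCFS-N. By Theorem \ref{th:np}, the ratio is then at most $(1+\epsilon)(1+p_{\max})$, where $p_{\max}$ bounds the accuracies.

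For comparison, Theorem 4 of \cite{Li} bounds the AoPI of LBCD by $A_{\rm opt}+(1/2+\Phi_{\max})/V$. Here $\Phi_{\max}$ is the worst one-slot error, measured in an objective that is scaled by $V$. The term $\Phi_{\max}/V$ need not vanish. Take one camera with $\alpha=\beta=p=1$, and three servers with capacities $(1,\delta)$, $(\delta,1)$ and $(1/4,1/4)$, where $\delta<1/12$. The pooled allocation computed by LBCD fits on no server, so the camera is sent to a server with the most resources, which is one of the first two. Its AoPI exceeds $1/\delta$, while the third server gives $12$.

The accuracy bound in that theorem is at most $P_{\min}-1/(2\eta)$, for an accuracy surplus $\eta\le1-P_{\min}$. This number is always negative. In contrast, \eqref{eq:on2} and \eqref{eq:on4} converge to $P_{\min}$.

\section{Evaluation and Discussions}\label{sec:eval}
Table \ref{tab} evaluates the closed forms for exponential delays. These are values of formulas, and no experiments were run. The gain over the better of FCFS and LCFSP is largest here when the two rates are equal and the accuracy is low. In the first row, the FCFS formula of \cite{Li} gives a value that no policy can achieve.

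\begin{table}[h]
\centering
\caption{Average AoPI for $\mu=1$}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\lambda$ & $p$ & $A^*$ & LCFSP & FCFS, \eqref{eq:fcfs} & FCFS, \cite{Li}\\ \hline
0.5 & 0.1 & 23.71 & 32.00 & 23.89 & 23.67\\
0.5 & 0.5 & 7.24 & 8.00 & 7.74 & 7.67\\
0.8 & 0.3 & 7.08 & 8.75 & 9.81 & 9.71\\
1.0 & 0.1 & 14.16 & 21.00 & unstable & unstable\\
1.0 & 0.7 & 3.62 & 3.86 & unstable & unstable\\ \hline
\end{tabular}
\end{table}

The algorithm of Theorem \ref{th:slot}(a) needs one linear program and one matching per slot. The constant $C(\epsilon,\kappa)$ in part (b) is very large, so that part should be read as a complexity result.

\section{Conclusion and Future Work}\label{sec:con}
For independent recognition outcomes and finite-variance transmission delays, we determined the least average AoPI exactly for exponential computation delays, and to within one mean computation delay for NBUE delays. We also gave an online method with proved approximation ratios, which come arbitrarily close to one when server capacities are comparable. Open problems include correlated recognition errors, the exact optimum for non-exponential computation delays, and the best ratio for unrestricted capacities.

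\begin{thebibliography}{99}
\bibitem{Li} X. Li, S. Zhang, Y. Huang, X. Ma, Z. Wang, and H. Luo, ``Towards timely video analytics services at the network edge,'' arXiv:2406.14820, 2024.
\bibitem{Kuang} Q. Kuang, J. Gong, X. Chen, and X. Ma, ``Age-of-information for computation-intensive messages in mobile edge computing,'' arXiv:1901.01854, 2019.
\bibitem{Inoue} Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, ``A general formula for the stationary distribution of the age of information and its application to single-server queues,'' \textit{IEEE Trans. Inf. Theory}, vol. 65, no. 12, 2019.
\bibitem{AT} N. Akar and M. Telek, ``Age of processed information in age-threshold edge/cloud offloading with task buffering: A Fredholm integral equation approach,'' arXiv:2612.16565, 2026.
\bibitem{CH} K. Chen and L. Huang, ``Age-of-information in the presence of error,'' arXiv:1605.00559, 2016.
\bibitem{BSS} A. M. Bedewy, Y. Sun, and N. B. Shroff, ``Minimizing the age of information through queues,'' \textit{IEEE Trans. Inf. Theory}, vol. 65, no. 8, 2019.
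\bibitem{SK} Y. Sun and S. Kompella, ``Age-optimal multi-flow status updating with errors: A sample-path approach,'' arXiv:2310.00243, 2023.
\bibitem{LIU} A. Li, Y. \.Ince, and E. Uysal, ``Optimal preemption: Guaranteeing information freshness in mean age and beyond,'' arXiv:2611.26378, 2026.
\bibitem{Akar} N. Akar, M. Moltafet, S. Ulukus, M. Codreanu, and R. D. Yates, ``Squeezing the most out of preemption for AoI minimization: Single-source case,'' arXiv:2607.19216, 2026.
\bibitem{ST} D. B. Shmoys and \'E. Tardos, ``An approximation algorithm for the generalized assignment problem,'' \textit{Math. Program.}, vol. 62, 1993.
\bibitem{BW} V. Bonifaci and A. Wiese, ``Scheduling unrelated machines of few different types,'' arXiv:1205.0974, 2012.
\bibitem{JM} K. Jansen and M. Maack, ``An EPTAS for scheduling on unrelated machines of few different types,'' arXiv:1701.03263, 2017.
\bibitem{Neely} M. J. Neely, \textit{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
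\bibitem{Spitzer} F. Spitzer, ``A combinatorial lemma and its application to probability theory,'' \textit{Trans. Amer. Math. Soc.}, vol. 82, 1956.
\bibitem{Lenstra} H. W. Lenstra, Jr., ``Integer programming with a fixed number of variables,'' \textit{Math. Oper. Res.}, vol. 8, no. 4, 1983.
\bibitem{Kannan} R. Kannan, ``Minkowski's convex body theorem and integer programming,'' \textit{Math. Oper. Res.}, vol. 12, no. 3, 1987.
\bibitem{GJ} M. R. Garey and D. S. Johnson, \textit{Computers and Intractability}. Freeman, 1979.
\bibitem{Azar} Y. Azar, L. Epstein, Y. Richter, and G. J. Woeginger, ``All-norm approximation algorithms,'' \textit{J. Algorithms}, vol. 52, no. 2, 2004.
\end{thebibliography}

\end{document}
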